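# Learning is replanning: the lifetime query cost of near Bayes-optimal reinforcement learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree search in a belief-MDP lets an agent replace exploration with simulation. We study how much simulation this takes over a lifetime of $T$ steps, when the prior is available only through sampling. Consider MDPs with $S$ states, $A$ actions, $K$ successors per state-action pair and effective horizon $H$, where $S$ is large compared with $A^4$ and $T$ exceeds a fixed polynomial in $SH/\epsilon$. An agent that searches forward from its own history needs $\Omega(S^2AK(H/\epsilon)^2\log_A T)$ simulated transitions. With fewer, there is a prior on which, with probability at least $1/3$, it takes $\Omega(SA(H/\epsilon)^2)$ actions that are not $\epsilon$-Bayes-optimal. For fixed $A$, $H$ and $\epsilon$, the threshold is tight up to powers of $\log S$ and $\log\log T$: a slightly larger budget suffices to take no such action, with high probability, under any prior.

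## 1 Introduction

A reinforcement-learning agent can find out what an action does by trying it. A Bayesian agent can also consult its prior, and so avoid experiments that the prior considers a poor bet. For most interesting priors, consulting means drawing posterior samples, and these samples dominate the cost of the algorithm.

Asmuth & Littman (2011) built **BFS3** around this exchange. It runs a tree search in the belief-MDP, measures computation in queries to a posterior sampler, and treats the query budget as a knob that trades computation against exploration. Two features keep its total cost finite. It remembers the action chosen in each state until its history changes. In the analysis, it also stops recording a state-action pair after $N$ visits, so the history changes at most $NSA$ times. These changes are called *discoveries*. Each one invalidates all $S$ remembered actions, giving $O(NS^2A)$ searches in a lifetime.

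This quadratic cost looks wasteful, since most discoveries have no bearing on most decisions. One might hope to replan only where it matters. Failing that, one might hope that a smaller budget still buys a good part of the savings in exploration.

We will show that neither hope can be met for general priors. Our lower bound (Theorem 1) assumes many states and a polynomially long lifetime. In its construction, any nat of information the agent observes may be the one that makes some neglected action worth taking. The agent must either recheck nearly every action after nearly every nat, or test the actions for real. Forward search therefore needs a budget quadratic in $S$, and even an oracle that returns whole models must be called on the order of $\log T$ times.

We then give a replanning schedule that makes no mistakes, with high probability, on nearly the same budget when $A$, $H$ and $\epsilon$ are fixed (Theorem 2). In that regime the worst-case number of mistakes falls from the scale of prior-free learning to zero within a narrow range of budgets. Finally, a six-state example shows that forgetting can cause infinitely many mistakes, however accurate the search (Proposition 3).

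## 2 Background

An MDP has $S$ states, $A$ actions, known rewards in $[0,1]$ and discount factor $\gamma$. We write $H=1/(1-\gamma)$. Each state-action pair has a known list of at most $K$ possible successors. The transition model $M$ is drawn once from a prior $\phi$.

A history $h$ is a finite collection of transitions, and $\phi|h$ is the posterior. For a belief $b$, let $Q^*(s,b,a)$ be the largest expected discounted return, with $M\sim b$, of a history-dependent policy that starts with action $a$ in state $s$. This is the optimal action value in the belief-MDP. Step $t$, with full history $h_t$, is a **mistake** if
$$Q^*(s_t,\phi|h_t,a_t)<\max_a Q^*(s_t,\phi|h_t,a)-\epsilon .$$

The agent has unlimited memory and processing time, but sees $\phi$ only through queries. We consider two kinds.

- A **transition query** $(h,s,a)$ draws $M'\sim\phi|h$ and returns one successor of $(s,a)$ under $M'$. This is the oracle of **BFS3**. The query is **local** if $h$ is a prefix of the real history, possibly empty, together with at most $T^{1/100}$ other transitions of the agent's choice.
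- A **model query** $h$ returns an entire model $M'\sim\phi|h$. Here $h$ is unrestricted.

An agent has **budget** $B$ if it never makes more than $B$ queries in its first $T$ steps. Searches of depth at most $T^{1/100}$ from the real history use local queries. So does **BFS3** with forgetting, for fixed parameters and large $T$.

Besides the Chernoff, Hoeffding and Pinsker inequalities, we use three standard facts.

- **Maximal inequality.** A nonnegative submartingale satisfies $P(\max_{r\le b}X_r\ge u)\le EX_b/u$. For a nonnegative martingale, the bound $EX_0/u$ holds over all time.
- **Freedman's inequality** (1975). A martingale that starts at zero, has increments bounded by $b$ and has total conditional variance at most $V$ reaches $-u$ with probability at most $\exp(-u^2/(2V+2bu/3))$.
- **Mecke's equation** (Last & Penrose, 2017, Theorem 4.1). For a Poisson process $\Pi$ of intensity $\mu$ and $F\ge0$, we have $E\sum_{\alpha\in\Pi}F(\alpha,\Pi)=\int EF(\alpha,\Pi\cup\{\alpha\})\,\mu(d\alpha)$.

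## 3 Related Work

**Sparse Sampling** (Kearns et al., 1999) estimates all optimal action values at a state to within $\epsilon/4$, with probability at least $2/3$. Its depth and number of queries depend only on $A$, $\gamma$ and $\epsilon$. **FSSS** (Walsh et al., 2010) prunes its tree, and **BFS3** applies **FSSS** to the belief-MDP. **BAMCP** (Guez et al., 2012) instead draws one model per rollout.

**BEB** (Kolter & Ng, 2009) and **BOLT** (Araya-López et al., 2012) have polynomial near Bayes-optimality guarantees for independent Dirichlet priors, which are given explicitly. **Bayes-CPACE** (Lee et al., 2018) reuses value estimates between nearby beliefs, at a cost governed by a covering number of the belief space. Our schedule also reuses plans between nearby beliefs, but only covers the path that the posterior takes.

**BOSS** (Asmuth et al., 2009) and the **variance bonus** algorithm (Sorg et al., 2010) accept general priors and replan only when a pair becomes known. Their guarantees compare the agent with the optimal policy of the true MDP.

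**Lazy replanning** appears in UCRL2 (Jaksch et al., 2010) and Lazy PSRL (Abbasi-Yadkori & Szepesvári, 2014), which wait for a count or a determinant to double. Our schedule refines this idea so that the whole posterior stays close in total variation. Its proof uses the observation of Osband et al. (2013) that a posterior sample lies in a confidence set as often as the true model does. In Bayesian estimation, Nguyen (2026) bounds the number of revisions needed for a prescribed tracking error. We know of no earlier lower bound on the lifetime queries of a near Bayes-optimal agent.

**PAC lower bounds** (Mannor & Tsitsiklis, 2004; Lattimore & Hutter, 2012) supply our basic gadget, a slightly biased choice between a rewarding and an unrewarding state. The prior we place on it adapts random coding with threshold decoding (Shannon, 1957).

## 4 Hidden-atom priors

### 4.1 The domain

Assume $\gamma\ge1/2$ and $\epsilon\le1/12$, and put $\beta=6\epsilon/H\le1/4$. Let $S_0$ be the largest power of two not exceeding $S/6$, and let $k=\min(\lfloor K/2\rfloor,S_0/2)$. The agent repeats the following **round**.

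1. A binary tree of fair transitions leads to one of $S_0$ *choice states*. Each has its own *win*, *lose* and *coin* state.
2. At the choice state, one *safe* action wins with probability $1/2$. The other actions are *arms*. A *good* arm wins with probability $1/2+\beta$, and a *bad* arm with probability $1/2-\beta$.
3. The win state pays 1 per step, and no other state pays anything. The win and lose states each move to the coin state with probability $(1-\gamma)/20$ per step, and otherwise stay put.
4. The coin state owns $k$ coins. One is chosen uniformly and flipped. The agent moves to one of $2k$ shared states showing the index and the outcome, and then to the root of the tree.

This uses at most $6S_0$ states, and we pad with unreachable ones. For $2\le K\le S$, there are $n=S_0(A-1)=\Theta(SA)$ arms and $d=S_0k=\Theta(SK)$ coins. A model consists of coin biases $\theta\in[0,1]^d$ and a set of good arms. Actions matter only at choice states, and the coins do not affect rewards.

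**Lemma 1.** *Take any belief over these models. If, at a choice state, the expected win probability of $a$ exceeds that of $a'$ by at least $\beta/2$, then $a'$ is a mistake.*

*Proof.* Winning the current round is worth $v=\gamma H/(1+\gamma/20)$, which lies in $[10H/21,H]$. The times between choices are independent of each other, of the model and of the actions. Each discounts the future by an expected factor of at most $(\gamma/20)/(1+\gamma/20)\le1/21$. Every later round is won with conditional probability within $\beta$ of $1/2$. So, under any policy, the later rounds contribute a value in a fixed interval of length at most $2\beta v/20$. The gap between $a$ and $a'$ is therefore at least $\beta v/2-\beta v/10>\epsilon$. ∎

### 4.2 The prior

Let $\xi$ be a small absolute constant, and put $p=\xi/A$ and $R=\lfloor\sqrt T\rfloor$. Let $G$ make each arm good independently with probability $p$. Let $G_y$ do the same but force arm $y$ to be good. The **background** is the probability measure
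$$\lambda=\mathrm{Unif}[0,1]^d\otimes G.$$

The **levels** are the integers between $0.3\,d\ln R$ and $0.35\,d\ln R$. There are $W=\Theta(SK\ln T)$ of them. For each level $\ell$, draw a Poisson number, with mean $e^\ell/W$, of independent uniform pairs $(\vartheta,y)$ of a bias vector and an arm. Each pair gives an **atom** labeled $y$, namely the measure $e^{-\ell}\,\delta_\vartheta\otimes G_y$.

Let $\nu$ be the sum of $\lambda$ and all the atoms. Its mass satisfies $E|\nu|=2$. The prior is $\phi=\nu/|\nu|$, and we write $\nu|h$ for the normalized posterior.

Let $f_h$ be the posterior density of the biases, under the uniform prior, given the flips in $h$. Let $u_h(y)$ be the posterior probability under $G$ that $y$ is good. Relative to the background, an atom has posterior weight $e^{-\ell}f_h(\vartheta)u_h(y)/p$. Define
$$w_h(y)=\sum_{\text{atoms labeled }y}e^{-\ell}f_h(\vartheta),\qquad Z_h=1+\sum_y \frac{w_h(y)u_h(y)}{p}.$$
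Then $Z_h$ is the likelihood of $h$ under $\nu$ divided by its likelihood under $\lambda$. Every component not labeled $y$ gives arm $y$ the posterior $u_h(y)$, so
$$u_h(y)\ \le\ (\nu|h)(y\text{ good})\ \le\ u_h(y)+w_h(y)/p. \tag{1}$$

If the true model comes from an atom of level $\ell$, that atom stays hidden until the coins have supplied about $\ell$ nats. It then takes over the posterior within a few more. The agent knows neither when this will happen nor which arm will be affected.

## 5 The cost of near Bayes-optimal behavior

### 5.1 Lower bound

#### 5.1.1 Theorem statement

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $\gamma\ge1/2$, $\epsilon\le1/12$, $A\ge2$, $S\ge CA^4$, $2\le K\le S$ and $T\ge(SH/\epsilon)^C$. Suppose an agent uses either*

*(a) local transition queries, with budget $B\le c\,S^2AK(H/\epsilon)^2\log_AT$, or*

*(b) model queries, with budget $B\le c\,SK\log_AT$.*

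*Then there is a prior under which, with probability at least $1/3$, the agent makes at least $c\,SA(H/\epsilon)^2$ mistakes in its first $T$ steps.*

Since $T$ can be arbitrarily large, (b) covers every agent whose total number of queries has a finite bound independent of the prior.

On this domain, an agent with no queries at all comes within a logarithmic factor of the mistake bound. It classifies each arm using $O(\beta^{-2}\log(n/\delta))$ pulls, with total error probability $\delta/100$. It then plays an arm classified as good if there is one, and the safe action otherwise. By the maximal inequality, with probability $1-\delta$ the posterior probability of an error never exceeds $1/100$. The proof of Lemma 1 then bounds the gap of each later choice by $\beta v/50+\beta v/10<\epsilon$.

#### 5.1.2 Proof

We fix $\xi$ small, then $c$ small, then $C$ large. Constants in $O(\cdot)$ are absolute, and $o(1)$ tends to zero uniformly as $C\to\infty$. Any fixed polynomial in $S$, $H/\epsilon$, $1/\xi$ and $\ln T$ is at most $R^{0.001}$ for large $C$. Set
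$$g=\ln(3/\xi^3),\qquad N_0=\xi^2/\beta^2,\qquad m=\lceil\xi nN_0\rceil .$$
For large $C$ we have $2N_0\le m\le2\xi nN_0$, $\ np^2\ge4$, $\ g+2\le\ln n$ and $W\ge S/12$.

**Step 1: two experiments.** Independently draw $\nu$, a uniform $\theta$, a uniform level $\ell$, a uniform arm $z$, and a set of good arms from $G$.

- In the *null* experiment $P_0$, the agent runs in this model and its queries are answered from $\nu$. The run is independent of $(\ell,z)$.
- In the *planted* experiment $P_1$, arm $z$ is made good and queries are answered from $\nu'=\nu+e^{-\ell}\delta_\theta\otimes G_z$.

Say that the agent *fails* if it makes at least $m/2$ mistakes by step $T$. Apply Mecke's equation, taking $F$ to be an atom's mass times the failure probability when the model comes from that atom. It gives
$$E\big[\,|\nu|\cdot P(\text{failure under the prior }\nu/|\nu|)\big]\ \ge\ P_1(\text{failure}).$$
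Since $E|\nu|=2$ and $m=\Omega(\xi^3SA(H/\epsilon)^2)$, it suffices to prove $P_1(\text{failure})\ge2/3$.

Let $\omega$ collect the initial draws, the sequence of choice states, the coins flipped and their outcomes, and the lengths of the rounds. The agent cannot influence $\omega$, which has the same law in both experiments.

The posterior $\nu'|h$ is a mixture of $\nu|h$ and the posterior of the planted atom. The weight $q_h$ of the latter satisfies
$$\frac{q_h}{1-q_h}=\frac{e^{-\ell}f_h(\theta)\,u_h(z)}{p\,Z_h}\ \le\ \frac{e^{-\ell}f_h(\theta)}{p}. \tag{2}$$
Write $f_r$ and $w_r$ for the values after $r$ real flips, and put $i_r=\ln f_r(\theta)$. A flip multiplies $f_r(\vartheta)$ by the outcome's probability under $\vartheta$, divided by its predictive probability. Hence $e^{-i_r}$ is a martingale given $\theta$. With $\theta$ averaged out, $f_r(\vartheta)$ is a martingale for each fixed $\vartheta$.

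**Step 2: typical flips.** Let $\mathcal G$ be the event that all of the following hold.

- $R$ rounds finish by step $T$, and any $\lfloor R^{0.05}\rfloor$ consecutive ones among them visit every choice state at least $2m$ times.
- $|\nu|\le d$, and every bias lies in $[d^{-2},1-d^{-2}]$.
- For $R^{1/4}\le r\le R$, after $r$ flips every coin has been flipped at least $r/(2d)$ times, and its frequency of heads is within $r^{-0.4}$ of its bias.
- $i_R\ge0.38\,d\ln R$.

The first three items have probability $1-o(1)$ by the Markov, Chernoff and Hoeffding inequalities and union bounds. Given the flips, $\theta$ has density $f_R$, and the third item places it in a cube of side $2R^{-0.4}$. So the third item holds while the fourth fails with probability at most $R^{0.38d}(2R^{-0.4})^d=o(1)$. Thus $P(\mathcal G)=1-o(1)$.

A coin with $N$ flips and frequency $\hat\theta_j$ has posterior density at most
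$$(N+1)\exp\big(-2N(\vartheta_j-\hat\theta_j)^2\big). \tag{3}$$
In particular, $f_h\le R^{0.26d}$ whenever $h$ has at most $2R^{1/4}$ flips.

Let $\tau$ and $\sigma$ be the first $r$ with $i_r\ge\ell+g$ and $i_r\ge\ell+g+2$, respectively. On $\mathcal G$, after $R^{1/4}$ flips, each predictive probability is within $2R^{-0.1}$ of the truth. Hence $|i_{r+1}-i_r|=O(d^2R^{-0.1})\le R^{-0.09}$, and
$$2R^{1/4}<\tau,\qquad \tau+R^{0.09}\le\sigma\le R. \tag{4}$$

Now consider, on $\mathcal G$, a local query whose real prefix contains $r\le R$ flips. It adds at most $2R^{0.02}$ more. If $r<R^{1/4}$, call it *early*. Then (2) gives $q_h\le R^{-0.04d}/p\le1/R$.

Otherwise call it *late*, and let $X=\{\vartheta:\|\vartheta-\theta\|_\infty\le R^{-0.05}\}$. As the extra flips are added, all frequencies and predictive probabilities stay within $2R^{-0.1}$ of $\theta$. Each extra flip multiplies the density on $X$ by at most $1+O(d^2R^{-0.05})$, so $f_h\le2f_r$ on $X$. Outside $X$, (3) gives
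$$f_h\le(2R)^d\exp\big(-R^{0.15}/(4d)\big)\le R^{-2}.$$
Consequently, every late query satisfies
$$q_h\le\bar q:=\min\Big(1,\frac{2e^{i_r-\ell}}p\Big),\qquad w_h(y)\le2w_r(y)+\frac1R,\qquad(\nu|h)(\vartheta\notin X)\le\frac1R. \tag{5}$$

**Step 3: the other atoms give no warning.** When the planted atom takes over, it suppresses the others. If one of them were conspicuous, the agent could detect the takeover by watching a single arm. We show that this is unlikely.

Put $x=p/\sqrt n$, and call $r\le R$ *loud* if $w_r(y)>x$ for some $y$. Let $\mathcal Q$ be the event that no loud $r$ has $|i_r-\ell|\le\ln n$. We claim that $P(\mathcal Q)=1-o(1)$.

Condition on which coins are flipped, and let $N_j(r)$ count the flips of coin $j$ among the first $r$. Cut $[0,R]$ into intervals, ending one as soon as $\prod_j(N_j(r)+2)$ has doubled. There are $O(W)$ intervals, and the product grows by a factor of at most 3 in each. For each interval $[a,b]$,
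$$E\,e^{i_b-i_a}=E\int\frac{f_b^2}{f_a}\ \le\ \prod_j\frac{N_j(b)+2}{N_j(a)+2}\ \le\ 3. \tag{6}$$

To verify the middle inequality, condition on the first $a$ flips, so that the expectation factors over coins. Take a coin with $N$ earlier flips and $N'$ new ones, of which $Y$ are heads. Its factor is $E[P(Y|\theta_j)/P(Y)]$. This is the trace of the Markov matrix that draws a bias from the posterior given $Y$ and then draws a new count $Y'$.

The $e$-th falling factorial moment of $Y'$ given $Y$ is a polynomial of degree $e$ in $Y$, with leading coefficient
$$\prod_{i=0}^{e-1}\frac{N'-i}{N+2+N'+i}\le\Big(\frac{N'}{N+2+N'}\Big)^e .$$
So the matrix is triangular on polynomials, and its trace is at most $(N+2+N')/(N+2)$. This proves (6). The eigenvalue calculation is that of Diaconis et al. (2008).

Apply the maximal inequality to the martingale $e^{i_a-i_r}$ and to its reciprocal, a submartingale. By (6) and a union bound, with probability $1-O(1/W)$ we have $|i_r-i_a|\le2\ln W$ throughout every interval.

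Next fix an interval and an arm $y$. Call an atom $(\ell',\vartheta,y)$ *heavy* if $e^{-\ell'}f_a(\vartheta)>x$. The expected number of these is
$$\frac1{nW}\,E\int\sum_{\ell':\,e^{\ell'}<f_a/x}e^{\ell'}\ \le\ \frac2{nWx}.$$
Let $U_r$ be the contribution of the remaining atoms to $w_r(y)$. It is a martingale on $[a,b]$. Given the flips, $U_b$ is a Poisson sum with mean at most $1/n\le x/2$ and variance
$$\frac1{nW}\int f_b^2\sum_{\ell':\,e^{-\ell'}\le x/f_a}e^{-\ell'}\ \le\ \frac{2x}{nW}\int\frac{f_b^2}{f_a}.$$
By (6), $E(U_b-x/2)_+^2\le6x/(nW)$. The maximal inequality, applied to $(U_r-x/2)_+^2$, gives $P(\max_rU_r>x)\le24/(nWx)$.

Summing over arms and intervals, the expected number of intervals containing a loud $r$ is $O(1/x)$. Under the oscillation bound above, each excludes $O(\ln W+\ln n)$ levels. The level $\ell$ is uniform and independent of $\nu$, $\theta$ and the flips. Therefore
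$$P(\mathcal Q^c)=O\Big(\frac{\ln W+\ln n}{xW}\Big)=O(\xi^{-1}S^{-1/8}\ln S)=o(1),$$
where we used $A\le S^{1/4}$ and $W\ge S/12$.

**Step 4: the experiments are hard to tell apart.** In either experiment, call a pull of $y$ *wasteful* if $(\nu|h_t)(y\text{ good})\le1/4$ when it is made. Stop the run at the first of these events:

- **(S1)** $m$ wasteful pulls have been made;
- **(S2)** flip $\min(\sigma,R)$ occurs;
- **(S3)** the agent is about to exceed $N_0$ pulls of $z$.

We claim that the laws of $\omega$ and the stopped run under $P_0$ and $P_1$ are within $O(\xi)$ in total variation. Discarding $\omega\notin\mathcal G\cap\mathcal Q$ costs $o(1)$. For the remaining $\omega$, we pass from $P_0$ to $P_1$ by changing first the oracle and then the real arm. Two Bernoulli laws with means in $[1/4,3/4]$ that differ by $\Delta$ have KL divergence at most $6\Delta^2$.

*Changing the oracle in case (a).* First change the replies to queries about arms. Consider a late query about $y$ whose prefix has $r$ flips. If it precedes the stop, then $\ell>i_r-g-2$. Its win probability changes by
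$$\Delta\le\begin{cases}2\beta\bar q&\text{if }y=z\text{ or }\ell>i_r+\ln n,\\[2pt] 6\beta\bar q/\sqrt n&\text{otherwise.}\end{cases}$$
The first bound always holds. In the second case $r$ is not loud, so (5) gives $w_h(y)\le3p/\sqrt n$. The planted atom gives $y\ne z$ the posterior $u_h(y)$, and the bound follows from (1).

Geometric summation gives
$$\sum_{\ell>i_r-g-2}\bar q^{\,2}=O(\ln(A/\xi)),\qquad\sum_{\ell>i_r+\ln n}\bar q^{\,2}=O\big((np)^{-2}\big)=O(1/n).$$
Under $P_0$, the pair $(\ell,z)$ is uniform and independent of the unstopped run. Averaging over it, each late query contributes $O(\beta^2\ln(A/\xi)/(nW))$ to the divergence. An early query contributes $O(R^{-2})$. By the chain rule, the expected divergence of the stopped runs is
$$O\Big(\frac{B\beta^2\ln(A/\xi)}{nW}\Big)+o(1)=O(c\ln(1/\xi))+o(1)\le\xi^2 .$$
By the Pinsker and Jensen inequalities, this change costs at most $\xi$.

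Next change the replies to queries about coin states. By (5) and the bound for early queries, each reply changes by at most $2R^{-0.05}$ in total variation. The total is $2BR^{-0.05}=o(1)$. All other replies are the same under both priors.

*Changing the oracle in case (b).* The two replies to a query $h$ can be coupled to differ with probability at most $q_h$. Suppose the query is made after $r$ real flips, and put $D=f_h(\theta)/f_r(\theta)$. Under $P_0$, given everything the agent has seen, $\theta$ has density $f_r$. Hence $ED=1$, however $h$ was chosen. By (2),
$$\sum_{\ell>i_r-g-2}q_h\ \le\sum_{\ell>i_r-g-2}\min\big(1,De^{i_r-\ell}/p\big)\ \le\ O(\ln(A/\xi))+\ln(1+D).$$
So the coupling fails before the stop with probability $O(B\ln(A/\xi)/W)\le\xi$.

*Changing the arm.* The stopped run pulls $z$ at most $N_0$ times. Making $z$ good costs divergence at most $24\beta^2N_0=24\xi^2$, and hence $O(\xi)$ in total variation. This proves the claim.

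**Step 5: counting mistakes.** Let $\mathcal E$ be the event that $\mathcal G$ holds, together with the following four conditions. Each fails under $P_0$ with probability $O(\xi)$.

1. *$i_r\ge\ell+g-\ln(1/\xi)$ for all $r\ge\tau$.* This is the maximal inequality for $e^{-i_r}$.
2. *$Z_{h_t}\le1/\xi$ up to the stop.* The null model is drawn from $\lambda$, so $Z_{h_t}$ is a martingale with mean $E|\nu|=2$.
3. *Up to the stop, every arm $y$ at the state of $z$ has $(\nu|h_t)(y\text{ good})\le1/4$.* This posterior is at most $Z_{h_t}\cdot(\nu|h_t)(y\text{ good})$, a martingale with mean at most $2p+1/n$. The failure probability is at most $4A(2p+1/n)$.
4. *The stop is not caused by (S3).* Given condition 3, (S3) requires $z$ to receive more than $N_0$ of the first $m$ wasteful pulls of the unstopped run. At most $m/N_0\le2\xi n$ arms do so, and $z$ is independent of that run.

The event $\mathcal E$ is determined by $\omega$ and the stopped run, so Step 4 gives $P_1(\mathcal E)\ge1-O(\xi)$. Under $P_1$, the ratio $p/u_{h_t}(z)$ is a martingale with mean 1. Except with probability $\xi$, we therefore also have $u_{h_t}(z)\ge\xi p$ at all times. Assume both events in the planted experiment.

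Suppose the run stops by (S1). At least $m-N_0\ge m/2$ wasteful pulls were of arms $y\ne z$. By the first inequality in (1), mixing in the planted atom cannot raise the probability that such an arm is good. Its expected win probability under $\nu'|h_t$ is thus at most $1/2-\beta/2$. By Lemma 1, each of these pulls is a mistake.

Suppose instead that the run stops by (S2). At the choices in rounds $\tau+1,\dots,\sigma$, equation (2) gives
$$q_{h_t}/(1-q_{h_t})\ge\xi^3e^g=3.$$
Arm $z$ then has expected win probability at least $1/2+\beta/2$. By condition 3 and (1), every other action at its state has expected win probability at most $1/2$, and is a mistake. By (4) and $\mathcal G$, that state is visited at least $2m$ times in these rounds. Arm $z$ is pulled at most $N_0$ times, so there are at least $m$ mistakes.

In both cases the agent fails. Thus $P_1(\text{failure})\ge1-O(\xi)\ge2/3$. ∎

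### 5.2 A nearly matching schedule

We keep the table of remembered actions from **BFS3**, but retain all observations and clear the table according to a clock.

Fix $\epsilon\le1$, $\delta\le1/2$ and $T\ge3$. Choose a large absolute constant $C_2$, then a large absolute constant $C_1$, and put
$$\eta=\frac{\epsilon}{8H},\qquad\Lambda=C_1\ln\frac{SAKH\ln T}{\epsilon\delta},\qquad J=\frac{C_2\Lambda^3}{\eta^2},\qquad L=11JSAK(1+\log_2T).$$

For a state-action pair $y$, let $\bar n(y)$ be the largest power of two not exceeding its visit count, or 0 if it is unvisited. Let $\bar n(y,s')$ be the number of its first $\bar n(y)$ visits that led to $s'$. The transition $(y,s')$ is *rare* if $\bar n(y,s')<J$. These quantities are evaluated before each step, and $K/0=\infty$.

Let $\mathrm{Plan}(s,h)$ be any routine that returns an action within $\epsilon/2$ of Bayes-optimal at $(s,\phi|h)$, with failure probability at most $\delta/(2SL)$.

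> **At the start of an epoch:** let $h$ be the current history, empty the table, and set the clock to 0.
>
> **At each step, in state $s$:**
> 1. If $s$ is not in the table, store $\mathrm{Plan}(s,h)$.
> 2. Take the stored action $a$, and add $K/\bar n(s,a)$ to the clock.
> 3. End the epoch if the clock is at least $1/J$, the transition was rare, or the visit count of $(s,a)$ has become a power of two.
>
> **After $L$ epochs:** make no more queries.
>
> **Algorithm 1:** Clocked Replanning

#### 5.2.1 Theorem statement

**Theorem 2.** *Let $\epsilon\le1$, $\delta\le1/2$ and $T\ge3$. For every prior, with probability at least $1-\delta$, Algorithm 1 makes no mistakes in its first $T$ steps. It calls* Plan *at most $SL=O(S^2AK(H/\epsilon)^2\Lambda^3\log T)$ times. For fixed $A$, $\gamma$ and $\epsilon$, it can be implemented with*

*(a) $O(S^2K\Lambda^4\log T)$ transition queries, which are local for large $T$, or*

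*(b) $O(S\Lambda^4\log T)$ model queries, if $K$ is also fixed.*

#### 5.2.2 Proof

First we count the epochs. Call a model $M$ *plausible* if, for every visited pair $y$ and every successor $s'$,
$$\Big|\sqrt{M(s'|y)}-\sqrt{\bar n(y,s')/\bar n(y)}\Big|\le\sqrt{\Lambda/\bar n(y)}.$$
The Bernoulli divergence satisfies $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$. Apply the Chernoff bound to the first $2^j$ outcomes of each pair. The true model is then always plausible, except with probability at most
$$\zeta=2SAK(1+\log_2T)e^{-\Lambda}.$$

The visits to a pair during which $\bar n(y)$ keeps one positive value add at most $K$ to the clocks. If a transition is rare during those visits, plausibility gives $\bar n(y)M(s'|y)\le4J$. A binomial count with mean at most $4J$ exceeds $8J$ with probability at most $e^{-J}$. Summing over pairs, successors and powers of two, the three rules produce fewer than $L$ epochs, except with probability $2\zeta$.

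Second, we show that the posterior barely moves within an epoch. Fix an epoch number, and let $b$ be the belief when it starts. For the analysis, draw $M'\sim b$, conditionally independent of the true model $M$ and of the rest of the run. Both models have the same joint law with the history at that time. So both are plausible then, except with probability $2\zeta$. Condition on such a pair of models.

Take a pair $y$ with $\bar n=\bar n(y)\ge1$, and write $p_e,p'_e$ for the probabilities of its transitions under $M$ and $M'$. Then $|\sqrt{p_e}-\sqrt{p'_e}|\le2\sqrt{\Lambda/\bar n}$. If $e$ is not rare, then $\sqrt{p_e}\ge\frac12\sqrt{J/\bar n}$, so $x_e=p'_e/p_e-1$ satisfies
$$|x_e|\le12\sqrt{\Lambda/J},\qquad p_ex_e^2\le36\Lambda/\bar n .$$
If $e$ is rare, put $x_e=0$, and note that $|p_e-p'_e|\le8\sqrt{\Lambda J}/\bar n$. Since both distributions sum to one,
$$\Big|\sum_ep_ex_e\Big|\le8K\sqrt{\Lambda J}/\bar n .$$

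Sum $\ln(1+x_e)$ over the steps of the epoch that leave the clock below $1/J$. Whether a step qualifies is known before its outcome. By the bounds above:

- each term has size $O(\sqrt{\Lambda/J})$;
- the conditional variances total $O(\Lambda/J)$;
- the absolute conditional means total $O(\sqrt{\Lambda/J})$.

For large $C_2$, Freedman's inequality keeps every partial sum above $-\eta$, except with probability $e^{-\Lambda}$.

At any decision within the epoch, all of its earlier steps qualify and none was rare. The partial sum is then the log-likelihood ratio of $M'$ to $M$ on those steps. Let $\mathcal B$ be the event that this likelihood ratio is below $1-\eta$ at some decision of the epoch. We have shown that $P(\mathcal B)\le3\zeta$.

By the maximal inequality, except with probability $3\zeta/\eta$, the conditional probability of $\mathcal B$ given the agent's observations never exceeds $\eta$. Given those observations at a decision $t$ of the epoch, $(M,M')$ has law $b_t\otimes b$, where $b_t=\phi|h_t$. The density $\rho=db_t/db$ is proportional to the likelihood of the epoch so far. Jensen's inequality gives
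$$\mathrm{TV}(b_t,b)=E_b(\rho(M)-1)_+\le E_{b\otimes b}\big(\rho(M)-\rho(M')\big)_+=E_{b_t\otimes b}\Big(1-\frac{\rho(M')}{\rho(M)}\Big)_+\le2\eta .$$

Third, we bound the gaps. Every policy has value in $[0,H]$ in every model. So each $Q^*$ value moves by at most $2\eta H=\epsilon/4$ between $b$ and $b_t$, and a correct answer from Plan is never a mistake during its epoch. The total failure probability is at most $2\zeta+3\zeta L/\eta+\delta/2$, which is at most $\delta$ for large $C_1$.

For (a), implement Plan by taking the median action values from $O(\Lambda)$ runs of **Sparse Sampling** in the belief-MDP.

For (b), choose a constant depth $D$ with $\gamma^DH\le\epsilon/16$. There are at most $S(AK)^D$ paths of that length. By Hoeffding's inequality, $O(\Lambda)$ models drawn at the start of an epoch estimate the posterior mean likelihood of every path to within $\epsilon/(16HK^D)$, with the required confidence. The $D$-step value of a deterministic policy is a sum of at most $K^D$ such likelihoods, with weights in $[0,H]$. The same sample therefore gives all $Q^*$ values at all states to within $\epsilon/8$. ∎

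## 6 An example with forgetting

Theorem 1 allows an agent to stop querying if it pays with exploration. An agent that forgets, and then trusts its truncated posterior, may do neither.

**Proposition 3.** *Let $\gamma\ge1/2$, $\epsilon\le1/12$ and $N\ge1$. There is a prior on two six-state, two-action MDPs with the following property. Suppose an agent retains only the first $N$ transitions of each pair, and always acts within $\epsilon$ of Bayes-optimally for the posterior given the retained history. With probability at least $1/6$, it makes infinitely many mistakes.*

*Proof.* Use the domain of Section 4.1 with one choice state, one arm and one coin. With probability $4/5$, the arm is bad and the coin never lands heads. With probability $1/5$, the arm is good and the coin has bias $1/(20N)$.

At most $2N$ flips are retained. With probability at least $\frac15\cdot\frac9{10}>\frac16$, the second model is true and all retained flips are tails. The retained posterior of a good arm then stays at most $1/5$ as long as the arm is untried. By Lemma 1, it is never tried.

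Almost surely a head eventually appears. The full history then proves that the arm is good, and by Lemma 1 every later safe choice is a mistake. ∎

For large $N$ and a large search budget, this example meets both hypotheses of Asmuth & Littman's theorem. Search is accurate in either MDP, and $N$ examples of a pair give an accurate prediction for it. **BFS3** solves finitely many belief-states, so with a large enough search it behaves as in Proposition 3 with high probability. Its guarantee therefore cannot hold when Bayes-optimality is judged against the full history. The example does not contradict a guarantee stated relative to the retained history.

## 7 Concluding Remarks

Clearing every remembered action, as **BFS3** does after a discovery, is essentially unavoidable for forward search under general priors. Stopping the discoveries altogether is the part that must change. For fixed $A$, $\gamma$, $\epsilon$ and $\delta$, and for large $S$ and $T$ as in Theorem 1, the budget separating $\Omega(S)$ mistakes from none is $S^2K\log T$, up to a factor $O(\log^4(S\log T))$.

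These results concern total queries over a long life, and give no useful lower bound per step. The hard priors are strongly correlated and have exponentially many atoms, so structured or explicitly given priors may be much cheaper. The upper bound also inherits from **Sparse Sampling** a cost per search that is exponential in the horizon. We have not determined the right dependence on $A$, $H$ and $\epsilon$, or whether the quadratic bound survives when transition queries may condition on arbitrary histories.
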